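# Blue Noise of Optimal Discrepancy, with applications to Computer Graphics and Numerical Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling patterns are judged by their discrepancy and by their spectrum, and the two criteria have led to different constructions. We show that one pattern can be optimal for both. For every large $n$ we construct a random set of $n$ points in the unit square whose nonconstant Fourier coefficients vanish exactly up to frequency $c\sqrt n$, and whose points are at least $c/\sqrt n$ apart. It gives unbiased estimates that concentrate like those of jittered sampling, so its spectrum has no spikes. With high probability it miscounts every axis-parallel rectangle by only $O(\log n)$ points. Each of these orders of magnitude is best possible. The construction works in every dimension $d\ge2$, with discrepancy $O(\log^{d-1}n)$.

## 1. Introduction

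The subject of this paper is the design of sampling patterns. Dobkin, Gunopulos and Maass ([DGM], §1.2) describe three things that image synthesis asks of a pattern. It should have low discrepancy. Its spectrum should lie at high frequencies. And it should be random enough to avoid the Moiré effects of a regular grid. One purpose of their discrepancy algorithms was to search for patterns that combine low discrepancy with such other properties. We prove that, up to constant factors, all three demands can be met at once.

For $P=\{x_1,\dots,x_n\}\subset[0,1)^d$, a region $R$ and a frequency $k\in\mathbb Z^d$, put
$$D_P(R)=\big|\,|P\cap R|-n\operatorname{vol}(R)\big|,\qquad \hat P(k)=\sum_{x\in P}e^{-2\pi \mathrm i\,k\cdot x}.$$
Thus $D_P$ is $n$ times the numerical discrepancy of [DGM]. Our main result (Theorem 2) gives, for every $d\ge2$ and every large $n$, a random $P$ with the following properties. The constants $c,C>0$ and $p\ge1$ depend only on $d$.

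**(P1) No bias.** The cube is divided into $n$ boxes $Q_i$ of volume $1/n$ with sides $(1+o(1))n^{-1/d}$, and $x_i$ is uniformly distributed in $Q_i$.

**(P2) An exact spectral hole.** Almost surely $\hat P(k)=0$ for $0<\|k\|_\infty\le cn^{1/d}$.

**(P3) Separation.** Almost surely any two points are at least $cn^{-1/d}$ apart, also when opposite faces of the cube are identified.

**(P4) Near independence.** For all nonnegative measurable functions $G_i$,
$$E\prod_iG_i(x_i)\le\prod_i\big(E\,G_i(x_i)^p\big)^{1/p}.$$

**(P5) Low discrepancy.** For every axis-parallel box $R$ in the cube and every $\rho\ge1$,
$$\Pr\Big[D_P(R)>C(\log n)^{d-2}\sqrt{\rho(\rho+\log n)}\Big]\le Ce^{-\rho}.$$

Property (P4) transfers every Chernoff bound for independent points to $P$, with the exponent divided by $p$. This is what excludes spikes in the spectrum.

The rest of the introduction reviews the two kinds of patterns and the coloring methods that we use. In section 2 we choose one coordinate of all the points. In section 3 we repeat this $d$ times and show that the bounds are tight in the plane. Section 4 gives a polynomial time version and an extension to weighted areas. Throughout, the values of $c$ and $C$ may change from line to line.

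### 1.1 Low discrepancy patterns

Discrepancy was proposed as a quality measure for graphics by Shirley ([Sh]). The Hammersley points have box discrepancy $O(\log^{d-1}n)$ ([Ha]). In the plane this is optimal ([Sch]), and the root mean square over rectangles is at least $c\sqrt{\log n}$ ([Ro]). For $d\ge3$ Wengiel has recently shown that the Hammersley bound is not optimal (see the account in [Mag]).

Two classical randomizations give part of what we want. A randomly shifted Fibonacci lattice has optimal discrepancy, a spectral hole and separated points. But every nonzero Fourier coefficient has the largest possible modulus $n$, and these spikes produce Moiré effects. Owen's scrambled nets ([Ow]) have optimal discrepancy in the plane and variance within a constant of that of independent sampling. They have neither an exact hole nor a guaranteed separation.

### 1.2 Blue noise patterns

A pattern is called *blue noise* if it has no power at low frequencies and no spikes at high ones. Usually its points are also required to be separated. Jittered sampling, which takes one independent point in each cell of a grid, and Poisson disk sampling approximate this ideal ([Co], [Mi]). Numerical optimization comes closer ([HSD]).

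Several methods aim at blue noise and low discrepancy together. They rearrange or scramble a low discrepancy set so as to improve its spectrum ([A+], [P+], [AW], [D+]). These are the closest earlier results. In them the discrepancy is controlled by the construction, while the spectrum is evaluated by experiment. We know of no earlier proof that a hole of radius $c\sqrt n$ and the absence of spikes are compatible with even polylogarithmic discrepancy.

In statistical physics a pattern with a spectral hole is called *stealthy*. See [LR] for a survey, and [Bj], [LK] for recent constructions of stealthy and nearly stealthy processes.

### 1.3 Colorings of low bichromatic discrepancy

We choose the binary digits of the points one at a time. Choosing a digit for many points is a red-blue coloring problem. Bansal and Jiang ([BJ]) used subgaussian colorings to obtain random point sets of polylogarithmic discrepancy. To reach $O(\log n)$ we need colorings all of whose prefix sums are subgaussian. These exist by a theorem of Kulkarni, Reis and Rothvoss ([KRR]). We include a short proof (Lemma 3), whose ideas are not ours: the stationary Gaussian walk is from [LSS], and the coupling of three walks follows [AA]. The digit by digit rounding in Lemma 4 goes back to [LSV].

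The new ingredient is the way that the colorings are linked. The points form two teams. When one team chooses its digits, it creates an error at low frequencies. We cancel this error exactly by biasing the next digits of the other team. Passing an error on to later digits is familiar from sigma-delta quantization ([DD]). Here the bias is a *linear* function of the error, with coefficients fixed before the error is made. So the process is a martingale, and each coloring can be asked to balance, in advance, the bias that it is about to cause.

# 2. Choosing one coordinate

### 2.1 The problem

We scale the cube to $[0,L)^d$, where $L=n^{1/d}$, and regard it as a torus $\mathbb T$. We write $|x|$ for the distance from $0$ in $\mathbb T$.

*Lemma 1:* The cube can be divided into $n$ boxes of volume $1$ with all sides $1+O(1/L)$.

*Proof:* Cut perpendicular to the first axis into $\lfloor L\rfloor$ pieces whose volumes are integers that differ by at most one. Cut each piece in the same way along the second axis, and continue up to axis $d-1$. Every piece has volume at least $cL$, so all the widths are $1+O(1/L)$. Finally cut each piece along the last axis into boxes of volume $1$. □

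These boxes $Q_i$ are the *cells*, and $z_i$ is the center of $Q_i$. Let $m\ge16$ be a constant, to be fixed in Lemma 2. We take $n$ so large that $L\ge m^2$ and all sides of cells lie in $[1-1/m,1+1/m]$. The Fourier coefficients of a measure $\mu$ on $\mathbb T$ are the integrals $\int e^{-2\pi\mathrm i k\cdot x/L}d\mu$. We call $k$ *low* if $\|k\|_\infty\le L/m^2$.

We describe how to choose the first coordinates. The other coordinates of point $i$ are given by a fixed probability measure $\omega_i=\omega_{i2}\otimes\dots\otimes\omega_{id}$. The factor $\omega_{iq}$ is a point mass on the $q$-th side of $Q_i$ if that coordinate has been chosen, and is uniform on that side otherwise.

Let $u_I$ be the uniform probability measure on an interval $I$, and let $J_i$ be the first side of $Q_i$. We want random $X_i\in J_i$ such that
$$\mu_{\rm end}=\sum_i\delta_{X_i}\otimes\omega_i\qquad\text{and}\qquad\mu_{\rm start}=\sum_iu_{J_i}\otimes\omega_i$$
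have the same low Fourier coefficients and almost the same mass in every box.

### 2.2 Halving intervals

Divide the cube into congruent cubes with side between $m$ and $2m$, called *blocks*. Point $i$ belongs to the block containing $z_i$. It is in team $A$ if $z_i$ is in the left half of that block, and in team $B$ otherwise. Each team has $\Theta(m^d)$ points in each block.

Join two points by an edge if their cells are at distance less than $1$ in $\mathbb T$. Color the edges so that two edges with endpoints in a common block get different colors. A bounded number of colors (depending on $m$) suffices. Each color class is a matching with at most two points in any block.

The algorithm runs in *rounds* $r=0,1,\dots$, and round $r$ has a matching $M_r$. We use each color class for three consecutive rounds. After that $M_r$ is empty.

Each point has a current interval $I_i$, initially $J_i$, which is halved once per round. A round has two *stages*. The points whose intervals are halved in a stage are its *movers*. Its *correctors* are other points, all of which move in the next stage.

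1. In the first stage the movers are team $A$ together with all the points matched in $M_r$. The correctors are the remaining points.
2. In the second stage these remaining points move. The correctors are the points of team $A$ that are unmatched in $M_{r+1}$.

In every stage each block contains $\Theta(m^d)$ correctors.

Let $h_I$ be the signed measure with density $-1/|I|$ on the left half of $I$ and $1/|I|$ on the right half. The uniform measures on the two halves are $u_I\pm h_I$. Each point also carries a *bias* $a_i\in[-1/2,1/2]$, which is zero unless the point is about to move. We put
$$\nu_i=u_{I_i}+a_ih_{I_i},\qquad\mu=\sum_i\nu_i\otimes\omega_i,\qquad h_i=h_{I_i}\otimes\omega_i .$$
If the movers choose their halves according to signs $\sigma_i=\pm1$, then $\mu$ changes by $\sum_i\xi_ih_i$, where $\xi_i=\sigma_i-a_i$. We call a vector $\xi$, indexed by the movers, *balanced* if $\|\xi\|_\infty\le2$ and its sum over each block is at most $5$ in absolute value.

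Let $\Lambda_i(x)=\operatorname{dist}(x,\mathbb R\setminus I_i)/|I_i|$ be the tent function on $I_i$. The density of $h_{I_i}$ is $-\Lambda_i'$. Hence $h_i=-\partial_1\tau_i$, where $\tau_i=\Lambda_i(x)\,dx\otimes\omega_i$ is a positive measure on $Q_i$ of mass $|I_i|/4$.

### 2.3 Cancelling the low frequencies

Put $W=m^2$ and $\kappa(x)=W^{-d}(1+|x|/W)^{-2d-2}$.

*Lemma 2:* If $m$ is a large enough constant, then for every stage there is a matrix $T$, with rows indexed by the correctors and columns by the movers, that has the following properties. It is determined by the intervals at the start of the stage.

(a) For every real vector $\xi$, all low Fourier coefficients of $\sum_i\xi_ih_i+\sum_j(T\xi)_jh_j$ vanish.

(b) If $\xi$ is balanced, then $\|T\xi\|_\infty\le1/2$.

(c) $|T_{ji}|\le C\kappa(z_j-z_i)$.

*Proof:* In this proof the constants do not depend on $m$. Fix a real even function $\psi$ on $\mathbb R^d$ whose Fourier transform is smooth, compactly supported, and equal to $1$ on $[-1,1]^d$. Let $\phi$ be the periodization of $W^{-d}\psi(x/W)$. It is a trigonometric polynomial, and convolution with it preserves the low coefficients. We have
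$$|\phi|+W|\nabla\phi|+W^2|\nabla^2\phi|\le C\kappa,\qquad\int\kappa\le C,\qquad\kappa*\kappa\le C\kappa .$$
Moreover $\kappa$ changes by a bounded factor over distances $O(m)$.

Write $[v]=|v|+W|\nabla v|$, and let $z_b$ be the center of block $b$. Suppose that a signed measure $F$, of total variation $\|F\|$, is supported within $O(m)$ of $z_b$. Comparing $\phi(x-y)$ with $\phi(x-z_b)$, and likewise the gradients, gives
$$[\phi*F](x)\le C\Big(|F(\mathbb T)|+\frac{\|F\|}{m}\Big)\kappa(x-z_b).\tag{1}$$

Let $s=2^{-r}$, where $r$ is the current round. Let $\pi_b=\gamma_b\sum_j\tau_j$, summed over the correctors of block $b$, with $\gamma_b$ chosen so that $\pi_b$ has mass $\operatorname{vol}(b)$. Then $\gamma_b\le C/s$. For $v\in C^1(\mathbb T)$ define
$$Sv=\sum_bv(z_b)\pi_b,\qquad Kv=\phi*(v\,dx-Sv).$$

Let $w$ be the constant $1$ or a translate of $\kappa$, and put $\|v\|_w=\sup([v]/w)$. The measure $v1_b\,dx-v(z_b)\pi_b$ has total variation at most $Cm^dw(z_b)\|v\|_w$. Its mass is $\int_b(v-v(z_b))$, which is at most $Cm^{d-1}w(z_b)\|v\|_w$ in absolute value. By (1),
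$$[Kv](x)\le\frac Cm\|v\|_w\sum_bm^dw(z_b)\kappa(x-z_b)\le\frac Cm\|v\|_w\,w(x).$$
So for large $m$ the operator $K$ has norm at most $1/2$ in all these norms.

Given $\xi$, put $F=\sum_i\xi_i\tau_i$, and let $v$ be the unique solution of $v=Kv-\phi*F$. It is linear in $\xi$, and $\|v\|_w\le2\|\phi*F\|_w$. For a corrector $j$ in block $b$ set $(T\xi)_j=\gamma_bv(z_b)$. Then $\sum_j(T\xi)_j\tau_j=Sv$.

With $Z=F+Sv-v\,dx$ the equation for $v$ reads $v=-\phi*Z$. Therefore $F+Sv=Z-\phi*Z$ has no low coefficients. Applying $-\partial_1$ proves (a).

Let $\xi$ be balanced. The $\tau_i$ of the movers have mass $(1+O(1/m))s/4$. So the part of $F$ that comes from one block has mass $O(sm^{d-1})$ and total variation $O(sm^d)$. By (1), $[\phi*F]\le Cs/m$ everywhere. Thus $\|T\xi\|_\infty\le C/m$, which proves (b).

For (c) take $F=\tau_i$ and $w=\kappa(\cdot-z_i)$. Then (1) gives $\|\phi*F\|_w\le Cs$. □

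From now on $m$ is fixed, and constants may depend on it. By (c), the absolute row and column sums of $T$ are bounded. Hence so is its Euclidean operator norm.

### 2.4 Coloring the movers

A random variable $Y$ is *$s$-subgaussian* if $Ee^{\theta Y}\le e^{\theta^2s^2/2}$ for all real $\theta$. This implies $EY=0$. A random vector is $s$-subgaussian if its inner product with every unit vector is. By Hölder's inequality the parameters add under sums, whatever the dependence between the summands.

*Lemma 3* ([KRR], [AA]): For vectors $v_1,\dots,v_N$ of norm at most $1$ there are random signs $\epsilon_t$ such that every prefix sum of $\sum_t\epsilon_tv_t$ is $6$-subgaussian.

*Proof:* We keep three vectors $Y_1,Y_2,Y_3$, initially standard Gaussian in the span of the $v_t$. Let $g$ be the Gaussian density. When $v=v_t$ is processed, $Y_j$ moves to $Y_j\pm v$ with conditional probability
$$p_j^\pm=\tfrac13\min\{1,\,g(Y_j\pm v)/g(Y_j)\},$$
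and stays otherwise. This is a Metropolis step, so each $Y_j$ remains standard Gaussian. We couple the three steps so that their sum is always $\pm v$, and let $\epsilon_t$ be its sign. Every prefix sum is then a signed sum of six standard Gaussian vectors, as required.

It remains to give the coupling. The two ratios $g(Y_j\pm v)/g(Y_j)$ have product at least $1/e$, so their sum exceeds $1$. Hence $r_j=p_j^++p_j^-$ lies in $[1/3,2/3]$. The numbers $q_0=(r_1+r_2+r_3-1)/2$ and $q_j=r_j-q_0$ are therefore nonnegative, and they sum to $1$.

Since all $p_j^\pm\le1/3$, both $\sum_jp_j^+$ and $\sum_jp_j^-$ are at least $2q_0$. Consider the three nonempty intervals
$$\big[\,q_0-\min(q_0,p_j^-),\ \min(q_0,p_j^+)\,\big].$$
Their upper ends sum to at least $q_0$, and their lower ends to at most $2q_0$. So we can pick $\alpha_j$ in the $j$-th interval with $q_0\le\sum_j\alpha_j\le2q_0$.

With probability $q_0$ all three vectors move. In that case lay three consecutive arcs of lengths $\alpha_j/q_0$ around a circle of length $1$, and pick a uniform point. Move $Y_j$ by $+v$ if its arc contains the point, and by $-v$ otherwise. One or two arcs contain the point, so the sum of the steps is $\pm v$.

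With probability $q_j$ only $Y_j$ moves. We split this probability into $p_j^+-\alpha_j$ for $+v$ and $p_j^--(q_0-\alpha_j)$ for $-v$. Each $Y_j$ then has the right transition probabilities. □

Index the blocks by $\beta\in\{0,\dots,M-1\}^d$ according to their position, and order them lexicographically by $(\beta_2,\dots,\beta_d,\beta_1)$. A *run* is a set of consecutive blocks in this order. Let $\beta(i)$ be the block of point $i$. Put $\beta^*(i)=\beta(i)$ for an unmatched mover. For both members of a matched pair, let $\beta^*$ be the block of the member with the smaller index.

*Lemma 4:* Let each mover $i$ have a vector $V_i$ of norm at most $1$ and a bias $a_i\in[-1/2,1/2]$. Suppose that matched movers have bias $0$, and that each matched pair is told to take equal signs or to take opposite signs. Then there are random signs $\sigma_i$ obeying these instructions such that $\xi=\sigma-a$ is always balanced, and $\sum_{\beta^*(i)\in\mathcal I}\xi_iV_i$ is $49$-subgaussian for every run $\mathcal I$.

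*Proof:* Let $B=\lceil\log_2n\rceil$. Start from the numbers $1+a_i$, and round each without bias to an adjacent multiple of $2^{-B}$. This changes each sum in question by a vector of mean zero and norm at most $1$.

Now make passes $j=B,B-1,\dots,0$. In pass $j$ each number that is an odd multiple of $2^{-j}$ changes by $\pm2^{-j}$. Within each block, pair up the unmatched movers that are to change, leaving at most one single. The members of such a pair change in opposite directions. Matched movers change only in pass $0$, as a pair with the prescribed relative sign.

Each pair or single needs one sign, and has a vector $V_i\pm V_{i'}$ or $V_i$ of norm at most $2$. List them in the order of $\beta^*$ and use Lemma 3. A run is a difference of two prefixes, so the contribution of this pass to a run is $24\cdot2^{-j}$-subgaussian.

At the end each number is $0$ or $2$, and we call it $1+\sigma_i$. The parameters sum to at most $49$. The sum over a block has changed by at most $1$ in the first rounding, $2$ through the singles, and $2$ through matched points. □

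### 2.5 The vectors to be balanced

For $y\in[0,L]^d$ let $[0,y)$ denote the anchored box $\prod_q[0,y_q)$. Then
$$h_j([0,y))=-\Lambda_j(y_1)\prod_{q\ge2}\omega_{jq}([0,y_q)).\tag{2}$$
The order of the blocks will take care of one factor of the product. We express the others as an inner product. Put $H=(\log n)^{(d-2)/2}$, so that $H=1$ in the plane.

*Lemma 5:* In every stage and for every $l\in\{2,\dots,d\}$ there are vectors $A_{jl}$ and $B_{yl}$, of norm at most $CH$, such that for all points $j$ and all $y$,
$$\langle A_{jl},B_{yl}\rangle=\Lambda_j(y_1)\prod_{q\ne1,l}\omega_{jq}([0,y_q)).$$

*Proof:* We treat each factor and take tensor products. For the first, let $s=2^{-r}$ and use the Hilbert norm $\|f\|^2=s^{-1}\int f^2+s\int f'^2$ on the line. We have $\|\Lambda_j\|\le C$. Evaluation at $y_1$ has norm at most $1$, because $f(y_1)^2\le2\int|ff'|\le\|f\|^2$.

For coordinate $q$, cut $[0,L]$ at the ends of the sides of the cells and at the point masses. This gives $O(n)$ pieces, each a point or an open interval. Build a balanced binary tree on the pieces, and represent $\omega_{jq}$ by the vector of masses of its nodes. This vector has norm $O(\sqrt{\log n})$. An initial sequence of pieces is a disjoint union of $O(\log n)$ nodes, so its mass is given by a functional of norm $O(\sqrt{\log n})$. Every $\omega_{jq}$ has constant density on each open piece. So the mass of $[0,y_q)$ is given by a convex combination, independent of $j$, of two such functionals. □

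For a vector $\xi$, let $\eta=U\xi$ be equal to $\xi$ on the movers, to $T\xi$ on the correctors, and to $0$ elsewhere. Put $\Delta=\sum_j\eta_jh_j$. This is the total change of $\mu$ in a stage.

*Lemma 6:* We can choose the vectors $V_i$ in Lemma 4, from the intervals at the start of the stage, so that $\xi$ is $C$-subgaussian and $\Delta([0,y))$ is $CH^2$-subgaussian for every $y$.

*Proof:* For an offset $o\in(\mathbb Z/M)^d$, at distance $|o|$ from $0$, put
$$A_{iol}=\sum_{j:\ \beta(j)=\beta^*(i)+o}U_{ji}A_{jl}.$$
By Lemma 2(c) its norm is at most $CH(1+|o|)^{-2d-2}$. With orthonormal vectors $e_i$, define
$$V_i=c\Big(e_i\oplus\bigoplus_{o,l}H^{-1}(1+|o|)^{d+1}A_{iol}\Big),$$
where $c$ is small enough that $\|V_i\|\le1$. The first component shows that $\xi$, and hence $\eta$, is $C$-subgaussian. The other components show that, for every run $\mathcal I$,
$$\sum_{\beta^*(i)\in\mathcal I}\xi_i\langle A_{iol},B_{yl}\rangle\quad\text{is }CH^2(1+|o|)^{-d-1}\text{-subgaussian.}\tag{3}$$

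Let $\zeta$ be a block whose closure contains $y$, and consider (2) for a point in block $\beta$. The $q$-th factor is $0$ if $\beta_q\ge\zeta_q+2$, and $1$ if $\beta_q\le\zeta_q-2$. The tent vanishes unless $|\beta_1-\zeta_1|\le1$.

The blocks with $\|\beta-\zeta\|_\infty\le1$ contain $O(1)$ points, so their contribution to $\Delta([0,y))$ is $C$-subgaussian. Any other block that contributes has a smallest $l\ge2$ with $\beta_l\le\zeta_l-2$. It therefore lies in one of $O(1)$ disjoint regions
$$\mathcal R=\{\beta:\ \beta_q=\zeta_q+e_q'\text{ for }2\le q<l,\ \ \beta_l\le\zeta_l-2\},\qquad e_q'\in\{-1,0,1\}.$$
On $\mathcal R$ the $l$-th factor of (2) is $1$. So $\mathcal R$ contributes
$$-\sum_{\beta(j)\in\mathcal R}\eta_j\langle A_{jl},B_{yl}\rangle=-\sum_o\ \sum_{\beta^*(i)\in\mathcal R-o}\xi_i\langle A_{iol},B_{yl}\rangle .$$
In $\mathcal R-o$ the indices $2,\dots,l-1$ are fixed, index $l$ ranges over a cyclic interval, and the others are free. Thus $\mathcal R-o$ is a union of at most two runs. Now sum (3) over $o$. □

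### 2.6 The algorithm

*Algorithm 1:*

1. Set $I_i=J_i$ and $a_i=0$ for all $i$.
2. For each stage of each round $r=0,1,\dots$ do:

   (a) Compute $T$ by Lemma 2 and the vectors $V_i$ by Lemma 6.

   (b) Tell each matched pair of movers to take equal signs if the midpoints of its intervals are at least $2^{-r}/4$ apart modulo $L$, and opposite signs otherwise.

   (c) Draw $\sigma$ by Lemma 4, and put $\xi=\sigma-a$ on the movers.

   (d) Replace the interval of each mover by the half that $\sigma_i$ selects, and set its bias to $0$. Give each corrector $j$ the bias $(T\xi)_j$.
3. Let $X_i$ be the limit of the intervals $I_i$.

By Lemmas 2(b) and 4 the biases stay in $[-1/2,1/2]$, so the algorithm is well defined.

*Theorem 1:* The output of Algorithm 1 has the following properties.

(a) $X_i$ is uniform on $J_i$.

(b) $\mu_{\rm end}$ and $\mu_{\rm start}$ have the same low Fourier coefficients.

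(c) If $Q_i$ and $Q_j$ are distinct cells at distance less than $1$, then $X_i$ and $X_j$ are at least $c$ apart modulo $L$.

(d) For a constant $p$ and all measurable $G_i\ge0$, we have $E\prod_iG_i(X_i)\le\prod_i(E\,G_i(X_i)^p)^{1/p}$.

(e) For every $y$ and $\rho\ge1$, with probability at least $1-3e^{-\rho}$,
$$|(\mu_{\rm end}-\mu_{\rm start})([0,y))|\le CH^2\sqrt{\rho(\rho+\log n)}.$$

*Proof:* (a) In a stage $\nu_i$ changes by $\eta_ih_{I_i}$, where $I_i$ is the interval at its start. Given the past, $U$ is fixed and $E\xi=0$. So $\nu_i$ is a martingale. It starts at $u_{J_i}$ and converges weakly to $\delta_{X_i}$.

(b) No stage changes the low coefficients of $\mu$, by Lemma 2(a), and $\mu$ converges weakly to $\mu_{\rm end}$.

(c) Consider the three rounds in which $i$ and $j$ are matched. Let $D$ be $2^r$ times the distance between their midpoints at the start of round $r$, and let $D'$ be the same quantity for round $r+1$. A midpoint moves by a quarter of the length of its interval. Equal signs therefore give $D'\ge2D-1/m$, and opposite signs give $D'\ge1-1/m-2D$.

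By the rule in step (b), after one, two and three rounds $D$ is at least $1/2-1/m$, $1-3/m$ and $2-7/m$. If $r$ is the next round, the gap between the intervals is then at least $(1-8/m)2^{-r}\ge2^{-r-1}$. The gap never shrinks, and this $r$ is bounded by a constant.

(d) By approximation we may assume that each $G_i$ lies between two positive constants. Put $F_i=G_i^p$, and write $\nu(F)$ for $\int F\,d\nu$. For a mover $i$ of stage $t$, with interval $I$ at the start of that stage, let
$$b_i^t=h_I(F_i)/u_I(F_i)\in(-1,1).$$
Halving multiplies $u_I(F_i)$ by $1+\sigma_ib_i^t$, and $\log(1+x)\le x-x^2/4$ on $(-1,1)$. So after $t_0$ stages,
$$\sum_i\log\frac{u_{I_i}(F_i)}{u_{J_i}(F_i)}\le Y-\frac\Sigma4,\qquad Y=\sum_{t\le t_0}\langle\sigma^t,b^t\rangle,\quad\Sigma=\sum_{t\le t_0}\|b^t\|^2.\tag{4}$$

We have $\sigma^t=\xi^t+a^t$. The bias $a^{t+1}$ equals $T_t\xi^t$ on the correctors of stage $t$, and is zero elsewhere. Hence
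$$Y=\sum_{t\le t_0}\langle\xi^t,g^t\rangle,\qquad g^t=b^t+T_t^{\top}b^{t+1},$$
where $b^{t+1}$ is restricted to those correctors and $b^{t_0+1}$ is read as $0$.

The correctors do not move in stage $t$. So $g^t$ is known before $\xi^t$ is drawn. Also $\sum_t\|g^t\|^2\le C\Sigma$. Since each $\xi^t$ is $C$-subgaussian given the past, there is a constant $C_1\ge1$ such that
$$E\exp(\theta Y-C_1\theta^2\Sigma)\le1\quad\text{for all }\theta.$$
Take $p=4C_1$ and $\theta=1/p$. Then (4) gives
$$E\prod_iu_{I_i}(F_i)^{1/p}\le\prod_iu_{J_i}(F_i)^{1/p}.$$
By (a) and Lebesgue's differentiation theorem, $u_{I_i}(F_i)\to F_i(X_i)$ almost surely as $t_0\to\infty$. Fatou's lemma proves (d).

(e) Let $R=\lceil\log_2(Cne^\rho)\rceil$. By Lemma 6, the change of $\mu([0,y))$ in each stage is $CH^2$-subgaussian given the past. So the total change in the first $R$ rounds is $CH^2\sqrt R$-subgaussian. It exceeds $CH^2\sqrt{R\rho}$ in absolute value with probability at most $2e^{-\rho}$.

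Later rounds change nothing unless the closure of some current interval contains $y_1$. In that case $|X_i-y_1|\le2^{1-R}$ for some $i$. By (a) this has probability at most $e^{-\rho}$. □

# 3. The sampling pattern

### 3.1 Choosing all coordinates

*Algorithm 2:*

1. Form the cells of Lemma 1.
2. For $l=1,\dots,d$, run Algorithm 1 with coordinate $l$ in the role of the first. Use point masses for the coordinates already chosen, and uniform measures for the others.
3. Scale the resulting points back to the unit cube.

*Theorem 2:* For every $d\ge2$ and every $n\ge n_0(d)$, the output of Algorithm 2 satisfies (P1)–(P5).

*Proof:* By Theorem 1(a), each coordinate of $x_i$ is uniform on its side given the earlier ones. This proves (P1).

The first run starts from Lebesgue measure. Each later run starts from the measure with which the previous one ended, and the last ends with $\sum_i\delta_{x_i}$. So Theorem 1(b) gives (P2), and Theorem 1(e) gives (P5) for anchored boxes. A half-open box is a signed sum of $2^d$ anchored ones, and almost surely no point lies on the boundary of a given box. This proves (P5).

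Theorem 1(c) separates points whose cells are close, and the other pairs are separated by their cells. This is (P3).

For (P4), condition on the first $d-1$ runs and apply Theorem 1(d). This replaces $G_i$ by its $L^p$ norm in the last coordinate, which is a nonnegative function of the other coordinates of $x_i$. Repeat for the runs $d-1,\dots,1$. □

### 3.2 Aliasing, edges and integration

*Theorem 3:* Let $P$ be the output of Algorithm 2.

(a) With probability at least $1-1/n$ the following all hold:

- $D_P(R)\le C\log^{d-1}n$ for every axis-parallel box $R$ in the cube;
- $D_P(R)\le Cn^{1/2-1/(2d)}\sqrt{\log n}$ for every intersection $R$ of the cube with a halfspace;
- $|\hat P(k)|\le C\sqrt{n\log(n+\|k\|_\infty)}$ for every $k\ne0$.

(b) $E\,D_P(R)^2\le C\log^{2d-3}n$ for every box $R$ in the cube, and $E\,D_P(R)^2\le Cn^{1-1/d}$ for every convex $R$ in the cube.

(c) For every square integrable $f$, the estimate $\frac1n\sum_if(x_i)$ of $\int f$ is unbiased, and its variance is at most
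$$\frac pn\sum_{\|k\|_\infty>cn^{1/d}}|\hat f(k)|^2 .$$
In particular $E|\hat P(k)|^2\le pn$ for every $k\ne0$.

*Proof:* For real bounded $f$, apply (P4) to $G_i=\exp(\theta(f-Ef(x_i)))$. Comparing the terms of order $\theta^2$ gives
$$\operatorname{Var}\sum_if(x_i)\le p\sum_i\operatorname{Var}f(x_i).\tag{5}$$
By (P1) and approximation this extends to complex $f\in L^2$. If $o_i$ is the oscillation of a real $f$ on $Q_i$, then Hoeffding's lemma and the same choice of $G_i$ give
$$\Pr\Big[\Big|\sum_if(x_i)-n\!\int\! f\Big|>t\Big]\le2\exp\Big(-\frac{2t^2}{p\sum_io_i^2}\Big).\tag{6}$$

Every box lies between two members of a fixed family of $n^{O(1)}$ boxes whose volumes differ by at most $1/n$. The same holds for halfspaces within the cube. So the first claim of (a) follows from (P5) with $\rho=C\log n$. The boundary of a convex set meets $O(n^{1-1/d})$ cells, so the second follows from (6). For the third, apply (6) to sines and cosines and sum the failure probabilities over $k$.

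Part (b) follows by integrating (P5), and from (5). For (c), subtract from $f$ its Fourier terms with $\|k\|_\infty\le cn^{1/d}$. These are integrated exactly, by (P2). Apply (5) to the remainder. □

### 3.3 The bounds are tight

In the plane Theorem 3 gives maximum rectangle discrepancy $O(\log n)$ and root mean square $O(\sqrt{\log n})$. These match the lower bounds of [Sch] and [Ro], which hold for all point sets. The root mean square $O(n^{1/4})$ for halfplanes matches the lower bound of [Al]. Our bound on the maximum over halfplanes is larger by $\sqrt{\log n}$.

The remaining bounds are tight in every dimension. For separation this is a packing argument. If $\hat P(k)=0$ for $0<\|k\|_\infty\le K$, with $K$ an integer, then the characters with $k\in\{0,\dots,K\}^d$ are orthogonal on $P$, so $(K+1)^d\le n$. Finally, for any $n$ distinct points the average of $|\hat P(k)|^2$ over a growing cube of frequencies tends to $n$. So the power cannot be uniformly $o(n)$.

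One cannot ask in addition for a matching *lower* bound on the power outside the hole. In the plane, Parseval's identity for vertical strips gives
$$\sum_{j\ne0}\frac{|\hat P(j,0)|^2}{4\pi^2j^2}\le\int_0^1D_P\big([0,x)\times[0,1)\big)^2dx .$$
Expected power at least $cn$ at all frequencies beyond $C\sqrt n$ would thus force root mean square discrepancy of order $n^{1/4}$. A low discrepancy pattern must also have reduced power along the axes.

# 4. Extensions

### 4.1 A finite algorithm

Algorithm 1 has infinitely many rounds, because it produces real numbers that satisfy exact equations. For the following statement we count operations on real numbers, including elementary functions and random draws, at unit cost.

*Theorem 4:* For every integer $b\ge C\log n$ we can sample, in $b\,n^{O(1)}$ operations, a set that satisfies (P1), (P3), (P4) and Theorem 3(a), and has $|\hat P(k)|\le Cn2^{-b}$ for $0<\|k\|_\infty\le cn^{1/d}$.

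*Proof:* Stop each run of Algorithm 1 after $b$ rounds, and draw the $X_i$ independently from the measures $\nu_i$. This is the same as continuing with independent signs and $T=0$. The proofs of Theorem 1(a), (c) and (d) apply to that process. The proof of (e) applies when $R\le b$, which covers the value of $\rho$ used in Theorem 3(a). The final draw moves each unit of mass by $O(2^{-b})$, so it changes each low coefficient by $O(n2^{-b})$.

In each stage, $T$ is found from a linear system for the $O(n)$ Fourier coefficients of $v$. For an explicit choice of $\hat\psi$ its entries are elementary expressions. The inner products of the $V_i$ are polynomial size sums of elementary terms. From them we obtain coordinates for the $V_i$ in their span. Lemma 4 then makes $O(\log n)$ passes. □

### 4.2 Weighted areas

In [DGM], §4.5, patterns are also sought for a weighted area, given there by a product of two sinc functions. Our construction covers product weights.

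*Theorem 5:* Let $f(x)=\prod_lf_l(x_l)$, where the $f_l$ are continuous positive probability densities on $[0,1]$. Then Theorem 2 holds for the measure $f\,dx$, with constants depending on $f$. Here the cells have weight $1/n$ and sides $\Theta(n^{-1/d})$, the point $x_i$ has density $nf$ on its cell, and (P2) reads $\hat P(k)=n\hat f(k)$.

*Proof:* Let $\Psi=(\Psi_1,\dots,\Psi_d)$ be the coordinatewise increasing map of $[0,L)^d$ that carries Lebesgue measure to the scaled weighted measure. It is bi-Lipschitz and maps boxes to boxes. We run Algorithm 2 and output the images of the points. Only Lemma 2 has to change, since we now cancel the low coefficients of image measures.

The image of $h_i$ is $-\partial_1\tilde\tau_i$, where $\tilde\tau_i$ is the product of $(\Lambda_i\circ\Psi_1^{-1})\,dx$ with the image of $\omega_i$. This is a positive measure of mass $\int\Lambda_i\Psi_1'=\Theta(2^{-r})$. By the uniform continuity of $f_1$, for large $n$ these masses agree up to a factor $1+O(1/m)$ among the movers of a block. The images of the blocks partition $\mathbb T$ and have diameter $O(m)$ and volume $\Theta(m^d)$. These are the only facts about the $\tau_i$ and the blocks that the proof of Lemma 2 uses. □

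# 5. Conclusions and Problems

In the plane, and up to constant factors, one pattern has the discrepancy of the Hammersley points, the spectral hole of a grid, the separation of Poisson disk sampling and the concentration of jittered sampling. The constants in our proof are poor, and we make no claim about its performance at practical sample sizes. Several questions remain.

1. How large can the constants in (P2) and (P3) be if the discrepancy is to stay $O(\log n)$ and the spectrum free of spikes?
2. Is there an infinite sequence whose first $2^j$ points have these properties for every large $j$? Progressive rendering needs patterns of this kind.
3. For $d\ge3$, are (P2)–(P4) compatible with the smallest possible box discrepancy?
4. Can the factor $\sqrt{\log n}$ be removed from the bound for halfspaces in Theorem 3(a)?
5. Does Theorem 5 hold for smooth weights that are not products?
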